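# On the Data-Independent Regularity of Optimal Transport Maps for PDE-Induced Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transport map from a uniform measure to the normalized solution of a linear elliptic Dirichlet problem is known to be Hölder continuous, but the known estimate degenerates when the data concentrate. This paper asks whether the equation alone controls the map, and shows that the answer depends on the dimension. For $d\le3$ and a uniformly convex target domain, we prove interior $C^\beta$ estimates for every $\beta<1$, with one constant for all nonnegative forcing terms and boundary data. The estimates cover all superharmonic densities, including those that are not doubling. The restriction $d\le 3$ is sharp. Explicit examples show that every exponent above $1/4$ can fail for $d=4$, and that the map can be discontinuous at an interior point for $d\ge5$.

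## 1. Introduction

One-step generative models such as DeepParticle [20] represent the solution of a PDE as the pushforward of a reference measure under a single neural network. Their analysis requires a regular map for the network to approximate. Lin, Wang, Xin and Zhang [12] supplied one for the problem
$$\mathcal Lu=g\ge0\ \text{ in }Y,\qquad u=h\ge0\ \text{ on }\partial Y. \tag{1.1}$$
When $h\equiv0$ or $h>0$, they showed that $u\,dy$ is doubling on ellipsoids. The theorem of Jhaveri and Savin [11] then makes the optimal map from a uniform measure Hölder continuous.

Their doubling constant involves the ratio between the maximum and the minimum of $u$, or of $u/\operatorname{dist}(\cdot,\partial Y)$. The Hölder exponent and the required network size therefore depend on $(g,h)$, and all control is lost as $g$ approaches a point or line source. This suggests a question: *is the transport regular because the data are regular, or because the target solves an elliptic equation?*

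The available theory does not decide this. Caffarelli's estimates require two-sided density bounds [4], and exponents close to one require a density of small local oscillation [3]. The examples of X.-J. Wang [19] show that the exponent can deteriorate with the ratio of the bounds. The extensions in [7, 11] require doubling, which already fails for a point source in $\mathbb R^3$ (Section 5). Beyond doubling, Wang and Li [18] recently treated densities comparable to $|y|^{1-d}$. They proved differentiability of the potential at the pole and showed that strict convexity can fail. That work concerns one prescribed singularity, whereas sources in (1.1) may concentrate on arbitrary sets. A Laplacian condition also appears in the Lipschitz bound of De Philippis and Shenfeld [5], but it is imposed on the source measure, and the target must be strongly log-concave.

This paper proves that the equation alone gives almost Lipschitz interior estimates exactly when $d\le3$. For $d\ge5$ it does not even give continuity, although both domains are convex and the target density is bounded below.

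The positive result rests on the fact that the kernel $|y|^{-1}$ fails only logarithmically to be integrable on lines. As a consequence, a Newtonian potential on an eccentric convex set in $\mathbb R^3$ is almost constant along the short directions, in the sense relevant to the Monge–Ampère equation. It may remain very irregular along the long direction. Pogorelov's estimate, in the directional form given by Savin [14], then keeps the short axes of a section from shrinking too fast, and a volume bound forces the long axis to shrink. Comparison on sections goes back to Caffarelli [3], and freezing only some variables is familiar from partial Schauder theory [16]. Our examples modify the singular solution of Pogorelov [13] and the anisotropically homogeneous ansatz of [19], so that the density becomes superharmonic and the gradient image convex.

Section 2 fixes the setting and collects the cited tools. Section 3 states the results, and Section 4 proves them. Section 5 gives two model problems, and Section 6 lists what remains open.

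## 2. Preliminaries

### 2.1. Transport formulation

Let $X,Y\subset\mathbb R^d$, $d\ge2$, be bounded open convex sets, and let $\mu$ be the uniform probability measure on $X$. The optimal map from $\mu$ to a probability measure $\nu$ on $\overline Y$ is $\mathcal T=\nabla\phi$, where $\phi$ is convex, $\int\phi\,d\mu=0$ and $\partial\phi(X)\subset\overline Y$. The dual potential $\psi(y)=\sup_{x\in X}(x\cdot y-\phi(x))$ satisfies
$$\partial\psi(\mathbb R^d)\subset\overline X,\qquad \det D^2\psi=|X|\,\nu \tag{2.1}$$
in the Alexandrov sense. If $\nu_j\to\nu$ weakly, then the potentials converge uniformly and the maps converge almost everywhere; see [6, 17]. We write $\mathcal T_u$ when $\nu=u\,dy$.

### 2.2. Bounded-domain elliptic setting

**Assumption 2.1.** The operator $\mathcal L=-a^{ij}\partial_{ij}+b^i\partial_i+c^0$ is uniformly elliptic, with coefficients in $C^\alpha(\overline Y)$ and $c^0\ge0$. The domain $Y$ is $C^{2,\alpha}$ and uniformly convex. That is, there is $c_Y>0$ such that every $p\in\partial Y$ has an inner unit normal $n_p$ with
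$$(y-p)\cdot n_p\ge c_Y|y-p|^2\qquad\text{for all }y\in\overline Y. \tag{2.2}$$

Let $\mathcal U$ be the set of solutions of (1.1) with $\int_Yu=1$, as $g\in C^\alpha(\overline Y)$ and $h\in C^{2,\alpha}(\partial Y)$ range over all nonnegative data. Let $\mathcal U_0$ be the subset with $h\equiv0$, and let $\overline{\mathcal U}$ be the closure of $\mathcal U$ in $L^1(Y)$. Put $\delta(y)=\operatorname{dist}(y,\partial Y)$.

**Lemma 2.2 (Reduction to zero boundary data).** *The set $\mathcal U_0$ is dense in $\overline{\mathcal U}$. If $\mathcal L=-\Delta$, then $\overline{\mathcal U}$ contains every superharmonic probability density on $Y$.*

*Proof.* Let $u\in\mathcal U$, and let $w$ solve $\mathcal Lw=1$ with $w=0$ on $\partial Y$. The function $F(s,t)=st/(s+t)$ is concave, nondecreasing in each variable and homogeneous of degree one. Hence $u_j=F(u+1/j,\,jw)\in C^{2,\alpha}(\overline Y)$ satisfies $\mathcal Lu_j\ge0$. It vanishes on $\partial Y$ and converges boundedly to $u$ in $Y$, so normalizing proves the first claim. For the second, dilate slightly about a point of $Y$, mollify and normalize. ∎

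By stability, a modulus of continuity shared by the maps $\mathcal T_u$, $u\in\mathcal U_0$, on an open set is therefore valid for all $u\in\overline{\mathcal U}$.

**Proposition 2.3 (Green function bounds, [1, 10]; see also [9]).** *On a bounded $C^{2,\alpha}$ domain, the Green function of an operator as above satisfies*
$$G(y,z)\asymp\log\Big(1+\frac{\delta(y)\delta(z)}{|y-z|^2}\Big)\quad(d=2),\qquad G(y,z)\asymp\frac1{|y-z|}\min\Big\{1,\frac{\delta(y)\delta(z)}{|y-z|^2}\Big\}\quad(d=3).$$

Since $\delta(y)\le\delta(z)+|y-z|$, in both cases we have
$$c\,\delta(y)\delta(z)\le G(y,z)\le C\delta(z)K(y,z),\qquad K(y,z):=\frac{\min\{\delta(y),|y-z|\}}{|y-z|^d}.$$
For $u\in\mathcal U_0$, integration shows that $\sigma=\delta g\,dz$ has mass comparable to one. Thus $\nu=u\,dy$ satisfies
$$c\,\delta(y)\,dy\le\nu\le C\Big(\int_{\overline Y}K(y,z)\,d\sigma(z)\Big)dy,\qquad\sigma(\overline Y)\le C. \tag{2.3}$$
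The map $z\mapsto K(\cdot,z)$ is continuous from $\overline Y$ to $L^1(Y)$, because $K\le|y-z|^{1-d}$. Hence every weak limit of such measures $\nu$ also satisfies (2.3), for some $\sigma$.

### 2.3. Monge–Ampère estimates

Let $S\subset\mathbb R^3$ be bounded, open and convex. By John's lemma, $y_S+E\subset S\subset y_S+3E$ for an ellipsoid $E=\{q<1\}$, where $q$ is a positive quadratic form. Denote its semi-axes by $r_1\le r_2\le r_3$ and put $\ell=\operatorname{diam}S$, so that $2r_3\le\ell\le6r_3$. For $0<\tau<1/2$ let $S^\tau=y_S+(1-\tau)(S-y_S)$. Convexity gives
$$S^\tau+\tau E\subset S,\qquad S^{2\tau}+\tau E\subset S^\tau. \tag{2.4}$$
For $0\le f\in L^1(S)$, let $P[f]$ be the convex Alexandrov solution of $\det D^2w=f$ that vanishes on $\partial S$.

**Proposition 2.4 ([6, Chapters 2 and 3], [14, Section 5]).** *The following hold with absolute constants.*

- (a) $P[f_1]+P[f_2]\le P[f_1+f_2]\le P[f_1]$.
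- (b) $|P[f]|^3\le C|S|\int_Sf$ *on $S$, and* $|P[f]|^3\le C\tau|S|\int_Sf$ *on $S\setminus S^\tau$.*
- (c) $|S|\int_{S^\tau}f\le C\tau^{-3}\|P[f]\|_\infty^3$.
- (d) *If $f$ is smooth and positive on $\overline S$, then $w=P[f]$ is smooth in $S$. If moreover $\partial_ef=0$ and $t<0$, then*
$$(t-w)\,w_{ee}\le C\sup_{\{w<t\}}w_e^2\qquad\text{in }\{w<t\}.$$

In [14] the bound in (d) depends only on the dimension and on $\sup|w_e|$, and not on $f$ or the domain. Rescaling the $e$-variable gives the form above.

## 3. Main Results

### 3.1. Regularity of the transport map

**Theorem 3.1 (Data-independent regularity).** *Let $d\in\{2,3\}$ and let Assumption 2.1 hold. For every $\beta\in(0,1)$ and every open $X'\Subset X$, there is $C=C(\beta,X',X,Y,\mathcal L)$ such that*
$$|\mathcal T_u(x)-\mathcal T_u(x')|\le C|x-x'|^\beta\qquad\text{for all }x,x'\in X'\text{ and all }u\in\overline{\mathcal U}. \tag{3.1}$$
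*If $X$ is also uniformly convex, then these maps have a common modulus of continuity on $\overline X$.*

For a single $u\in\mathcal U$, interior regularity is classical. The content of the theorem is that $C$ does not depend on $(g,h)$, so the estimate persists for measure data.

### 3.2. Loss of regularity in higher dimensions

**Theorem 3.2 (Sharpness of the dimension).** *Let $\mathcal L=-\Delta$. In each case below there are a bounded open convex set $X\ni0$, an ellipsoid $Y$, and a superharmonic probability density $u$ on $Y$, with $\inf u>0$, having the stated property.*

1. *For $d=4$ and any given $\beta>1/4$: the map $\mathcal T_u$ is not $C^\beta$ in any neighborhood of $0$.*
2. *For $d\ge5$: there is $y_*\ne0$ such that both $y_*$ and $-y_*$ lie in the essential range of $\mathcal T_u$ on every neighborhood of $0$.*

By Lemma 2.2, the estimate (3.1) therefore fails for $d\ge4$ even within the class $\mathcal U_0$ of classical solutions. For neural approximation this has the following consequence.

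**Corollary 3.3 (One architecture for all data).**

1. *In the setting of Theorem 3.1, let $W,L\in\mathbb N^+$. Every $\mathcal T_u$ is within $C(WL)^{-2\beta/d}$, in $L^\infty(X')$, of a ReLU network of width $C_dW$ and depth $12L+14+2d$. The constant $C$ is independent of $u$.*
2. *For the domains of Theorem 3.2(2), let $X'\subset X$ be any neighborhood of $0$, and let $\mathcal H$ be any class of maps with a common Lipschitz bound $L_{\mathcal H}$. Then*
$$\sup_{u\in\mathcal U_0}\ \inf_{F\in\mathcal H}\|\mathcal T_u-F\|_{L^\infty(X')}\ge|y_*|.$$

The second statement concerns the uniform approximation error used in [12]. It is not a lower bound on the Wasserstein risk.

## 4. Proof of Main Results

### 4.1. Regularity of transport maps

We first estimate sections of $\psi$ that lie compactly inside $Y$. We then show that such sections exist at a height independent of the data.

**The interior estimate.** Define
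$$k_\rho(y)=|y|^{-1}\min\{1,\rho/|y|\}.$$
The equation enters this part of the argument only through the next lemma.

**Lemma 4.1 (Newtonian structure).** *Let $D\subset\mathbb R^3$ be a bounded $C^{2,\alpha}$ domain, let $D'\subset D$ be compact and convex, and let $\mathcal L$ be an operator on $D$ as in Assumption 2.1. There is $A=A(D',D,\mathcal L)$ with the following property. If $u\in C^{2,\alpha}(\overline D)$, $u\ge0$ and $\mathcal Lu\ge0$, then for some finite measure $\sigma\ge0$,*
$$A^{-1}\int\frac{d\sigma(z)}{|y-z|}\le u(y)\le A\int\frac{d\sigma(z)}{|y-z|},\qquad u(y)-u(\tilde y)\le A\int k_\rho(y-z)\,d\sigma(z) \tag{4.1}$$
*whenever $y,\tilde y\in D'$ and $|y-\tilde y|\le\rho$.*

*Proof.* Write $u=\int G(\cdot,z)\mathcal Lu(z)\,dz+u_0$, where $u_0\ge0$ and $\mathcal Lu_0=0$. For $y\in D'$, Proposition 2.3 gives $G(y,z)\asymp\delta_D(z)/|y-z|$, where $\delta_D$ is the distance to $\partial D$.

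The function $G(\cdot,z)$ is a positive solution in the ball of radius $4c|y-z|$ about $y$, for some $c=c(D',D)>0$. The Harnack inequality and the interior gradient estimate [8] give
$$G(y,z)-G(\tilde y,z)\le C\,G(y,z)\min\Big\{1,\frac{|y-\tilde y|}{|y-z|}\Big\}$$
when $|y-\tilde y|\le c|y-z|$. For the remaining $\tilde y$ this inequality follows from $G\ge0$.

The same two estimates give $u_0+|\nabla u_0|\le C\min_{D'}u_0$ on $D'$. Take $\sigma$ to be $\delta_D\,\mathcal Lu\,dz$ plus an atom of mass $\min_{D'}u_0$ at a point of $\partial D$. ∎

The next lemma says that, on a thin convex set, the oscillation kernel $k_\rho$ is negligible against the Newtonian kernel, wherever the pole lies.

**Lemma 4.2 (Kernel averages).** *Let $S\ni0$ be as in Section 2.3, let $0<\rho\le12r_2$, and let $z\in\mathbb R^3$. Then*
$$\int_Sk_\rho(y-z)\,dy\le\frac{C|S|}{|z|+\ell},\qquad\int_S\frac{dy}{|y-z|}\le\frac{\ell}{r_2}\,\frac{C|S|}{|z|+\ell}. \tag{4.2}$$
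*Moreover, for $\tau\in(0,1/4)$ and $\eta>0$ there is $\kappa_0=\kappa_0(\tau,\eta)>0$ such that, if also $\rho\le\kappa_0\ell$, then*
$$\int_{S^{2\tau}}k_\rho(y-z)\,dy\le\eta\int_{S^\tau}\frac{dy}{|y-z|}. \tag{4.3}$$

*Proof.* If $|z|\ge2\ell$, then $|y-z|\ge(|z|+\ell)/3\ge\ell$ on $S$, and all the claims are immediate. Assume $|z|<2\ell$.

The set $S\cap B_t(z)$ lies in a box with sides $\min\{6r_i,2t\}$. Hence
$$\frac{\ell\,|S\cap B_t(z)|}{t\,|S|}\le C\min\Big\{1,\frac t{r_2}\Big\}\le C\min\Big\{1,\frac t\rho\Big\}. \tag{4.4}$$
For measurable $F\subset S$, the layer-cake formula gives
$$\frac\ell{|S|}\int_Fk_\rho(y-z)\,dy\le2\int_0^\infty\frac{\ell\,|F\cap B_t(z)|}{t\,|S|}\min\Big\{1,\frac\rho t\Big\}\frac{dt}t. \tag{4.5}$$
Together these prove the first bound in (4.2). The second follows because $|y-z|^{-1}\le(3\ell/r_2)\,k_{r_2}(y-z)$ on $S$.

To prove (4.3), put $t_0=\sqrt{\kappa_0}\,\ell$ and
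$$a=\sup_{s\le t_0}\frac{\ell\,|S^{2\tau}\cap B_s(z)|}{s\,|S|},\qquad I=\frac\ell{|S|}\int_{S^\tau}\frac{dy}{|y-z|}.$$
Take $F=S^{2\tau}$ in (4.5). For $t\le t_0$, the first factor of the integrand is at most $\min\{a,Ct/\rho\}\le C\sqrt{at/\rho}$. For $t>t_0$ it is at most $C$. Since $\rho/t_0\le\sqrt{\kappa_0}$, we obtain
$$\frac\ell{|S|}\int_{S^{2\tau}}k_\rho(y-z)\,dy\le C\sqrt a+C\sqrt{\kappa_0}. \tag{4.6}$$

Now let $s\le t_0$ and $4t_0\le t\le\tau r_3$. Translate $S^{2\tau}\cap B_s(z)$ along the longest axis of $E$ by the distances $2js$, for integers $0\le j\le t/(4s)$. The translates are disjoint, and by (2.4) they lie in $S^\tau\cap B_t(z)$. Taking the supremum over $s$ gives $|S^\tau\cap B_t(z)|\ge at|S|/(4\ell)$. Integrating against $t^{-2}dt$, we find
$$I\ge\frac{a\Lambda}4,\qquad\Lambda:=\log\frac{\tau}{24\sqrt{\kappa_0}}.$$
Also $I\ge c$, since $|y-z|\le3\ell$ on $S$. The right side of (4.6) is therefore at most $C(\Lambda^{-1/2}+\sqrt{\kappa_0})\,I$. This is at most $\eta I$ when $\kappa_0$ is small. ∎

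Until the end of Proposition 4.6 we work in the following setting.

**Assumption 4.3.** The function $\psi\ge0$ is convex on $\mathbb R^3$, with $\psi(0)=0$. Its sections $S_H=\{\psi<H\}$ satisfy $B_{1/A}\subset S_1\subset B_A$. In $S_1$ we have $\det D^2\psi=u$, where $u$ is bounded, continuous and satisfies (4.1).

For $H\le1$, let $r_i(H)$ and $\ell(H)$ refer to $S_H$. Define
$$\lambda_i(H)=\frac H{r_i(H)^2},\qquad m(H)=\int\frac{d\sigma(z)}{|z|+\ell(H)},\qquad N_H(e)=\sup_{x\in\partial\psi(S_H)}|x\cdot e|.$$
The quantity $m(H)$ does not decrease as $H$ decreases, and $N_H$ is a norm. Without doubling, the shape of a section does not control the slopes on the smaller sections uniformly. We therefore also track
$$\gamma_i(H)=\frac1H\ \min_{\dim V=4-i}\ \max_{e\in V,\,|e|=1}N_H(e)^2,\qquad i=1,2,$$
where $V$ ranges over linear subspaces. Fix $\theta\in(0,1/100)$. Below, $C$ denotes an absolute constant, while $C'$ may depend on $A$, $\theta$ and a threshold $\kappa>0$.

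**Lemma 4.4 (Axes, slopes and volume).** *For $H\le1$ and $i=1,2$,*
$$\lambda_i\le C\gamma_i,\qquad m\le CA\,\lambda_1\lambda_2\lambda_3. \tag{4.7}$$
*If $r_2(H)>\kappa\ell(H)$, then also*
$$\lambda_1\lambda_2\lambda_3\le C'm,\qquad\gamma_i(\theta H)\le C'\lambda_i(H). \tag{4.8}$$

*Proof.* Write $S=S_H$. Then $\psi=H+P[u]$ on $S$, and $\lambda_1\lambda_2\lambda_3\asymp H^3/|S|^2$.

Every subspace of dimension $4-i$ contains a unit vector $e$ in the span of the $i$ shortest axes. Along the ray from $0$ in direction $e$, the function $\psi$ reaches $H$ within distance $6r_i$. Thus $N_H(e)\ge H/(6r_i)$, which is the first bound in (4.7). The second follows from Proposition 2.4(c), since $u\ge m/A$ on $S$.

If $r_2>\kappa\ell$, then (4.2) gives $\int_Su\le C'm|S|$. Proposition 2.4(b) yields the first bound in (4.8). By (4.7) we also have $|S|\int_Su\le C'H^3$. The second estimate in Proposition 2.4(b) then gives $S_{H/2}\subset S^\tau$ with $\tau=1/C'$. By (2.4) and convexity, $N_{H/2}(e)\le C'H\sqrt{q(e)}$. Taking $V$ to be the span of the $4-i$ longest axes completes the proof. ∎

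**Lemma 4.5 (Improvement in the short directions).** *There is an absolute constant $C_0\ge1$, and there is $\kappa=\kappa(A,\theta)>0$, such that for $H\le1$ and $i\in\{1,2\}$,*
$$r_i(H)\le\kappa\,\ell(H)\quad\Longrightarrow\quad\gamma_i(\theta H)\le C_0\,\gamma_i(H).$$

*Proof.* Write $S=S_H$. Let $e$ be a unit vector with $q(e)\ge1/(3r_i^2)$. Chords of $S$ parallel to $e$ then have length at most $\rho:=12r_i$. We first prove that
$$N_{\theta H}(e)\le C\sqrt\theta\,N_H(e). \tag{4.9}$$

*Step 1: freezing the density along $e$.* Let $\bar u(y)$ be the infimum of $u$ on $S\cap(y+\mathbb Re)$, and put $f=u-\bar u\ge0$. Given $\tau$ and $\eta$, take $12\kappa\le\kappa_0(\tau,\eta)$. By (4.1) and Lemma 4.2,
$$\int_Sf\le CAm|S|,\qquad\int_{S^{2\tau}}f\le A^2\eta\int_{S^\tau}u.$$
Set $v_1=P[f\mathbf 1_{S^{2\tau}}]$ and $v_2=P[f\mathbf 1_{S\setminus S^{2\tau}}]$. Proposition 2.4(b) and (c) give
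$$\|v_1\|_\infty^3\le CA^2\eta\,\tau^{-3}H^3.$$
On $S\setminus S^{2\tau}$, Proposition 2.4(b) and (4.7) give
$$|v_2|^3\le CA\tau\,m|S|^2\le CA^2\tau H^3.$$
The comparison principle extends this bound to $S^{2\tau}$, where $\det D^2v_2=0$.

Choose first $\tau$ and then $\eta$, depending only on $A$ and $\theta$, so that $|v_1|+|v_2|\le\theta H/2$. Proposition 2.4(a) gives $|P[u]-P[\bar u]|\le\theta H/2$.

The function $\bar u$ depends only on the projection to $e^\perp$. It is therefore an $L^1(S)$ limit of smooth positive functions $\tilde u$ on $\mathbb R^3$ with $\partial_e\tilde u=0$. By Proposition 2.4(a) and (b), $\|P[\tilde u]-P[\bar u]\|_\infty^3\le C|S|\,\|\tilde u-\bar u\|_{L^1(S)}$. Hence we can choose $w=H+P[\tilde u]$ with
$$|w-\psi|\le\theta H\quad\text{on }S.$$

*Step 2: Pogorelov's estimate.* Put $N=N_H(e)$. As long as a line parallel to $e$ stays in $S$, the function $\psi$ is $N$-Lipschitz on it. So $y\pm\frac H{2N}e\in S$ for every $y\in S_{H/2}$. Convexity of $w$ gives $|w_e|\le4N$ on $S_{H/2}$, which contains $\{w<H/4\}$. Proposition 2.4(d) now yields
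$$w_{ee}\le CN^2/H\quad\text{on }S_{H/8}.$$
Let $y\in S_{\theta H}$ and $s=\sqrt\theta\,H/N$. The segment $[y-se,y+se]$ lies in $S_{H/8}$, because $\theta+\sqrt\theta<1/8$. Therefore
$$\psi(y+se)+\psi(y-se)\le2\psi(y)+4\theta H+CN^2s^2/H\le C\theta H.$$
Since $\psi\ge0$, every $x\in\partial\psi(y)$ satisfies $s|x\cdot e|\le C\theta H$. This proves (4.9).

*Step 3: choice of directions.* Let $V$ attain the minimum defining $\gamma_i(H)$. It meets the span of the $i$ shortest axes nontrivially, so the largest eigenvalue of $q|_V$ is at least $r_i^{-2}$. Choose an orthonormal basis of $V$ whose vectors all have inner product $(\dim V)^{-1/2}$ with a corresponding unit eigenvector. Each basis vector satisfies $q(e)\ge1/(3r_i^2)$, so (4.9) applies to it. The triangle inequality for $N_{\theta H}$ finishes the proof. ∎

Sections may alternate many times between round, flat and needle-like shapes. To avoid losing a factor $C'$ at each change, we use only the last changes.

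**Proposition 4.6 (Almost quadratic separation).** *Under Assumption 4.3, for every $\varepsilon\in(0,1/2)$,*
$$\operatorname{diam}S_H\le C(A,\varepsilon)\,H^{1/2-\varepsilon}\qquad\text{for }0<H\le1.$$

*Proof.* Choose $\theta$ with $C_0\le\theta^{-\varepsilon}$. Take $\kappa$ from Lemma 4.5, and decrease it in terms of $A$ so that $r_1>\kappa\ell$ at height $1$. We write $[n]$ for evaluation at height $\theta^n$.

Fix $n$. For $i=1,2$, let $n_i$ be the last index in $\{0,\dots,n\}$ at which $r_i>\kappa\ell$. Then $n_1\le n_2$, and (4.8) holds at both indices. Apply (4.8) once, then Lemma 4.5 repeatedly, and finally (4.7). This gives
$$\lambda_1[n_2]\le C'C_0^{\,n_2-n_1}\lambda_1[n_1],\qquad\lambda_i[n]\le C'C_0^{\,n-n_2}\lambda_i[n_2]\quad(i=1,2). \tag{4.10}$$

At index $n_1$ all three axes are comparable, so (4.8) gives $\lambda_1[n_1]^3\le C'm[n_1]\le C'm[n]$. At index $n_2$ the two longest axes are comparable, so $(\lambda_1\lambda_2^2)[n_2]\le C'm[n]$. Hence
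$$(\lambda_1\lambda_2)^2[n_2]\le C'm[n]\,\lambda_1[n_2]\le C'C_0^{\,n_2}\,m[n]^{4/3}.$$
By (4.10), $(\lambda_1\lambda_2)[n]\le C'C_0^{2n}m[n]^{2/3}$. The volume bound in (4.7) now gives
$$\lambda_3[n]\ge C_0^{-2n}\,m[n]^{1/3}/C'.$$
Finally, $m[n]\ge m[0]\ge1/C'$ by (4.8) at height $1$. Thus $r_3[n]^2\le C'\theta^{n(1-2\varepsilon)}$. Intermediate heights follow by inclusion. ∎

**Separation from the boundary.** We return to the potentials of Section 2.1. For $x\in X$ put
$$\Sigma_H(x)=\{y\in\mathbb R^d:\ \psi(y)+\phi(x)-x\cdot y<H\}.$$

**Lemma 4.7 (Uniform localization).** *Let $d\in\{2,3\}$ and $X'\Subset X$. There are $H_0>0$ and a compact convex set $Y'\subset Y$ such that $\Sigma_{H_0}(x)\subset Y'$ for all $x\in X'$ and all $u\in\mathcal U_0$.*

*Proof.* Otherwise there are $u_j\in\mathcal U_0$, points $x_j\in X'$, and points $y_j$ outside $\{y\in Y:\delta(y)\ge1/j\}$, such that
$$\phi_j(x)\ge\phi_j(x_j)+y_j\cdot(x-x_j)-1/j\qquad\text{for all }x\in X.$$
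The $y_j$ are bounded. Along a subsequence we obtain a measure $\nu$ satisfying (2.3), its potential $\phi$, a point $x_0\in X$, and $p\in\partial\phi(x_0)\setminus Y$. Since $\partial\phi(X)\subset\overline Y$, we have $p\in\partial Y$.

Translate the two domains and rotate them together, so that $x_0=p=0$ and $n_p=e_d$. Fix $s>0$ such that, for small $\rho$, the tube
$$Z_\rho=\{(x',x_d):\ |x'|<\rho,\ -2s<x_d<-s\}$$
lies in $X$. Monotonicity gives $x\cdot\mathcal T(x)\ge0$. Hence $\mathcal T$ maps almost all of $Z_\rho$ into
$$W_\rho=\{y\in\overline Y:\ s\,y_d\le\rho|y|\}.$$
Consequently $\nu(W_\rho)\ge c\rho^{d-1}\ge c\rho^2$.

On the other hand, (2.2) shows that $|y|\le C\rho$ and $\delta(y)\le y_d\le C\rho^2$ on $W_\rho$. Summation over dyadic annuli about $z$ gives
$$\int_{\{0<y_d<t\}}\frac{\min\{t,|y-z|\}}{|y-z|^d}\,dy\le Ct\qquad\text{for all }z\text{ and all }t>0.$$
Thus $J_\rho(z)=\rho^{-2}\int_{W_\rho}K(y,z)\,dy$ is bounded uniformly in $\rho$ and $z$.

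If $z\ne0$, then $K(\cdot,z)$ is bounded near $0$ and $|W_\rho|\le C\rho^{d+1}$, so $J_\rho(z)\to0$. If $z=0$, then $K(y,0)\le C\rho|y|^{1-d}$ on $W_\rho$, and the directions of the points of $W_\rho$ form a set of spherical measure $O(\rho)$. So $J_\rho(0)\le C\rho$. Dominated convergence and (2.3) give $\nu(W_\rho)=o(\rho^2)$, a contradiction. ∎

*Proof of Theorem 3.1.* By Lemma 2.2 we may assume $u\in\mathcal U_0$. Let $x\in X'$ and $y_0\in\partial\phi(x)$, and set
$$\psi_0(y)=\psi(y_0+y)-\psi(y_0)-x\cdot y.$$
The section $\{\psi_0<H_0\}=\Sigma_{H_0}(x)-y_0$ lies in $Y'-y_0$. By (2.1), it contains the ball of radius $H_0/\operatorname{diam}X$ about $0$.

If $d=3$, then (2.1) and Lemma 4.1 show that $\psi_0/H_0$ satisfies Assumption 4.3, with $A$ independent of $u$ and $x$. Constant factors in the density are absorbed into $\sigma$.

If $d=2$, we use $(\psi_0(y)+t^2/2)/H_0$ instead. Its Monge–Ampère density is a constant multiple of $u(y_0+y)$. Lemma 4.1 applies with the operator $\mathcal L-\partial_t^2$, on a fixed smooth domain $D\Subset Y\times\mathbb R$ containing $Y'\times[-\sqrt{2H_0},\sqrt{2H_0}]$.

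In both cases Proposition 4.6 gives
$$\operatorname{diam}\Sigma_H(x)\le CH^{1/2-\varepsilon}\qquad\text{for }H\le H_0.$$
In particular, $\phi$ is differentiable at $x$. Let $x'\in X'$ and suppose $y_1=\mathcal T_u(x')\ne y_0$. By convexity, $\psi_0(y_1-y_0)\le(x'-x)\cdot(y_1-y_0)$. So $y_1\in\Sigma_H(x)$ with $H=2|x'-x||y_1-y_0|$. If $H\le H_0$, the diameter bound gives (3.1) with $\beta=(1-2\varepsilon)/(1+2\varepsilon)$. If $H>H_0$, then $|x'-x|$ is bounded below and (3.1) is trivial.

Now let $X$ be uniformly convex, and suppose that there is no common modulus. Then there are $u_j\in\mathcal U_0$ and $x_j,x_j'\in X$, both converging to some $x_0$, with $\mathcal T_{u_j}(x_j)\to p$ and $\mathcal T_{u_j}(x_j')\to p'\ne p$. By (3.1), $x_0\in\partial X$. Pass to a limit measure $\nu$, with dual potential $\psi$. Then $x_0\in\partial\psi(p)\cap\partial\psi(p')$. Hence $x_0\in\partial\psi(\bar p)$ at the midpoint $\bar p$, which lies in $Y$ by (2.2).

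Choose coordinates with $x_0=\bar p=0$ and $X\subset\{x_d\ge c|x|^2\}$, and place the tube $Z_\rho$ inside a fixed compact subset of $Y$. As in Lemma 4.7, monotonicity confines $\mathcal T^{-1}(Z_\rho)$ to a set of volume $C\rho^{d+1}$. But $\nu(Z_\rho)\ge c\rho^{d-1}$ by (2.3). This is a contradiction for small $\rho$. ∎

### 4.2. Proof of Theorem 3.2

We construct the dual potential explicitly. The notation introduced here is local to this subsection.

**The potential.** Write $y=(y',t)\in\mathbb R^{d-1}\times\mathbb R$ and $r=|y'|$. We need parameters $k\in(1,2)$ and $b\in[0,1/2)$ such that
$$a:=(2-k)(d-1)\quad\text{and}\quad s:=a-k+2b\qquad\text{satisfy}\qquad0<s<a<d-3. \tag{4.11}$$
We also need an even function $\chi\in C^2(\mathbb R)$ with $\chi\ge0$, $0\le t\chi'(t)\le1$ and $\chi(\infty)=\infty$. We choose them as follows.

- For $d\ge5$, take $b=0$ and $\frac{d+1}{d-1}<k<2-\frac2d$. This interval is nonempty because $d\ge5$. Take any such $\chi$ that vanishes on $[-1,1]$.
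- For $d=4$, take $m\in(4,5)$ with $\beta(m-1)>1$. Set $b=k/m$ and $\chi(t)=\frac13\log(1+|t|^{m-2})$. At $k=5/3$ we have $a=1$ and $s=\frac{10}{3m}-\frac23\in(0,1)$. Hence (4.11) holds for $k$ slightly larger than $5/3$.

Fix an even $\zeta\in C_c^\infty(-\frac12,\frac12)$ with $\zeta(\tau)=\tau^2$ for $|\tau|\le\frac14$. For small $t_0,\epsilon>0$, define on $\{r<2,\ |t|<2\}$
$$\psi=r^k+\epsilon\big(r^k\zeta(\tau)+\Psi(t)\big),\qquad\tau=tr^{-b},$$
where $\Psi''(t)=\chi(t/t_0)$ and $\Psi(0)=\Psi'(0)=0$. Put $\zeta_1=k\zeta-b\tau\zeta'$ and $\zeta_2=(k-1)\zeta_1-b\tau\zeta_1'$. Then
$$\psi_r=r^{k-1}(k+\epsilon\zeta_1),\qquad\psi_t=\epsilon(r^{k-b}\zeta'+\Psi'),$$
$$\psi_{rr}=r^{k-2}\big(k(k-1)+\epsilon\zeta_2\big),\qquad\psi_{rt}=\epsilon r^{k-1-b}\zeta_1',\qquad\psi_{tt}=\epsilon(r^{k-2b}\zeta''+\Psi'').$$
In particular, $\psi$ extends in $C^1$ across the axis. For $r>0$,
$$\det D^2\psi=(\psi_r/r)^{d-2}(\psi_{rr}\psi_{tt}-\psi_{rt}^2)=\epsilon k^{d-1}(k-1)\,v,$$
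where $v=v_1+v_2$ and
$$v_1=r^{-a}\Psi''(t)\big(1+\epsilon Q_1(\tau)\big),\qquad v_2=r^{-s}\big(\zeta''(\tau)+\epsilon Q_2(\tau)\big).$$
The functions $Q_1,Q_2$ are supported in $[-\frac12,\frac12]$, are independent of $t_0$, and are bounded in $C^2$ uniformly for $\epsilon\le1$.

**Superharmonicity of the density.** Given $M$, for all small $t_0$ we have
$$r^{-a}\Psi''(t)\ge Mr^{-s}\qquad\text{wherever }|\tau|\ge\tfrac14. \tag{4.12}$$
For $d\ge5$ this holds because there $\Psi''\ge\chi(1/(4t_0))$ and $r^{a-s}\le4$. For $d=4$ we have $r^{a-s}=r^{b(m-2)}\le(4|t|)^{m-2}$ there, while concavity of the logarithm gives $\Psi''(t)\ge(|t|/2)^{m-2}\chi(2/t_0)$.

On functions of $(r,t)$, the operator $\mathcal D=-r^2\Delta_{y'}$ equals $-(r\partial_r)^2-(d-3)r\partial_r$. On functions of $\tau$, the operator $r\partial_r$ acts as $-b\tau\partial_\tau$. Hence, with constants independent of $t_0$,
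$$\mathcal Dv_1=r^{-a}\Psi''\big(a(d-3-a)+O(\epsilon)\big),\qquad|v_2|+|\mathcal Dv_2|\le Cr^{-s}.$$
For $|\tau|\le\frac14$ we have more precisely
$$v_2=r^{-s}\big(2+O(\epsilon)\big),\qquad\mathcal Dv_2=r^{-s}\big(2s(d-3-s)+O(\epsilon)\big).$$
By (4.11) and (4.12), for small $\epsilon$ and $t_0$,
$$v\ge cr^{-s}\quad\text{and}\quad\mathcal Dv\ge cr^{-s}\qquad\text{for }0<r<2,\ |t|<2. \tag{4.13}$$

Since $\psi_r$, $\psi_{rr}$ and $v$ are positive, $D^2\psi$ is positive definite off the axis. Segments that avoid the axis are dense among all segments, so $\psi$ is convex.

Direct differentiation gives $r^2|v_{tt}|\le C(t_0)\,r^{2-a-2b}=C(t_0)\,r^{2-k}r^{-s}$. Since $k<2$, it follows from (4.13) that for some small $\kappa>0$,
$$\Delta_{y'}v+\kappa^2v_{tt}\le0\qquad\text{for }r>0.$$
Thus $v(y',\kappa y_d)$ is positive and superharmonic off the axis. A line is a polar set, so this function extends superharmonically across the axis [2, Chapter 5].

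**Convexity of the image.** Let $R(t)=\sqrt{1-t^2}$, and consider the curve
$$\varrho(t)=\psi_r(R(t),t),\qquad\xi(t)=\psi_t(R(t),t),\qquad|t|\le1.$$
Here $\varrho$ is even, $\xi$ is odd, and $\varrho(\pm1)=0$.

As a function of $w=t^2$, $\varrho$ equals $k(1-w)^{(k-1)/2}$ plus $\epsilon$ times a fixed smooth function that vanishes for $w\ge\frac14$. The first two derivatives of the leading term are bounded above by a negative constant. So for small $\epsilon$, $\varrho$ is decreasing and concave in $w$, and $-\varrho'(t)/t$ is positive and nondecreasing on $(0,1)$.

Next, $\xi'=\epsilon(\Psi''+\omega)$, where $\omega=\frac d{dt}\big[R^{k-b}\zeta'(tR^{-b})\big]$ is a fixed smooth function with $\omega(0)=2$. On some interval $[0,t_1]$ we have $\omega>0$ and $\omega-t\omega'\ge1$. On $[t_1,1]$, $\Psi''$ is as large as we wish once $t_0$ is small. Since $t\Psi'''\le1$, we obtain $\xi'>0$ and $t\xi''\le\xi'$ on $[0,1)$. Thus $t/\xi'$ is also positive and nondecreasing on $(0,1)$.

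The product $-\varrho'/\xi'$ is therefore nondecreasing on $(0,1)$, and by symmetry on $(-1,1)$. So $\varrho$ is a concave function of $\xi$. The curve and the axis bound a convex planar region $\Omega$, and rotation about the axis produces a bounded open convex set $X_0\ni0$.

The map $(\psi_r,\psi_t)$ is continuous on the closed half-disc $\{r\ge0,\ r^2+t^2\le1\}$ and sends its boundary onto $\partial\Omega$. On the open half-disc it is an injective local diffeomorphism. The image of the open half-disc is thus a nonempty bounded open set with boundary in $\partial\Omega$, so it equals $\Omega$. Consequently $\nabla\psi$ is a diffeomorphism from $B_1$ minus the axis onto $X_0$ minus the axis.

**The transport map.** Set
$$\tilde\psi(y)=\psi(y',\kappa y_d),\qquad Y=\{|y'|^2+\kappa^2y_d^2<1\},\qquad X=\{(x',\kappa x_d):x\in X_0\},$$
and let $u=|X|^{-1}\det D^2\tilde\psi$. Then $u$ is a superharmonic probability density on $Y$ with $\inf u>0$. The inverse of $\nabla\tilde\psi$, defined off the axis, is the gradient of a convex function and pushes $\mu$ to $u\,dy$. It is therefore $\mathcal T_u$.

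This map is continuous off the axis. Letting $y'\to0$, we see that for $|t|<1$ the point $(t/\kappa)e_d$ lies in the essential range of $\mathcal T_u$ on every neighborhood of $\kappa\epsilon\Psi'(t)e_d$.

For $d\ge5$ we have $\Psi'(\pm t_0)=0$, which proves the claim with $y_*=(t_0/\kappa)e_d$. For $d=4$ we have $|\Psi'(t)|\le C|t|^{m-1}$. A $C^\beta$ bound near $0$ would give $|t|\le C|t|^{\beta(m-1)}$ for small $t$, which is false. ∎

### 4.3. Proof of Corollary 3.3

By [15], a $\beta$-Hölder function with constant $\lambda$ on a subset of $[-B,B]^d$ can be approximated uniformly within $19\sqrt d\,\lambda(2B)^\beta(WL)^{-2\beta/d}$ by a ReLU network of width $C_dW$ and depth $12L+14+2d$. Applying this to each component of $\mathcal T_u$ and using (3.1) proves the first statement.

For the second, let $u$ be the density of Theorem 3.2(2), and take $u_j\in\mathcal U_0$ converging to $u$ in $L^1$. Fix $B_\eta\subset X'$. The maps $\mathcal T_{u_j}$ converge almost everywhere. So for large $j$, the map $\mathcal T_{u_j}$ is within $\eta$ of each of $\pm y_*$ on a subset of $B_\eta$ of positive measure. Every $F\in\mathcal H$ then satisfies
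$$2|y_*|\le2\eta+2\eta L_{\mathcal H}+2\|\mathcal T_{u_j}-F\|_{L^\infty(X')}.$$
Letting $\eta\to0$ completes the proof. ∎

## 5. Model Problems

The theory of [11] assumes that $\nu(\mathcal E)\le C\nu(\frac12\mathcal E)$ for ellipsoids $\mathcal E$ centered in the support of $\nu$. The following two targets are covered by Theorem 3.1 but violate this condition. In both, $Y=B_1$ and $\mathcal L=-\Delta$.

**Example 5.1 (A boundary source in two dimensions).** Let $u(y)=\pi^{-1}(1-|y|^2)/|y-e_2|^2$. Let $\mathcal E_r$ have center $\frac{13}{16}e_2$ and semi-axes $r,\frac14$. It contains the rectangle $\{|y_1|<r/2,\ r<1-y_2<\frac14\}$, on which $u\asymp(1-y_2)^{-1}$. Thus $\nu(\mathcal E_r)\ge cr\log(1/r)$. The set $\frac12\mathcal E_r$ stays away from the pole, so $\nu(\frac12\mathcal E_r)\le Cr$.

**Example 5.2 (A point source in three dimensions).** Let $u(y)=\frac3{2\pi}(|y|^{-1}-1)$. Let $\mathcal E_r$ have center $\frac3{16}e_3$ and semi-axes $r,r,\frac14$. It contains the cylinder $\{|y'|<r/2,\ r<y_3<\frac14\}$. Thus $\nu(\mathcal E_r)\ge cr^2\log(1/r)$, while $\nu(\frac12\mathcal E_r)\le Cr^2$.

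A uniform doubling bound would pass to $L^1$ limits. By Lemma 2.2, the doubling constants of the classical solutions in $\mathcal U_0$ are therefore unbounded in both dimensions. Theorem 3.1 cannot be obtained by estimating those constants more carefully.

## 6. Conclusion

In dimensions two and three, on a uniformly convex domain, the elliptic equation by itself makes the optimal transport map almost Lipschitz in the interior, however concentrated the nonnegative data are (Theorem 3.1). In every higher dimension this statement is false, and from dimension five on even continuity can fail (Theorem 3.2). Some dependence on the data, as in [12], is thus unavoidable in high dimensions.

Three questions are not settled here. We do not know whether some data-independent exponent $\beta\in(0,1/4]$ survives in dimension four. For $d\le3$, we do not know whether (3.1) holds with $\beta=1$, or whether the common modulus of continuity on $\overline X$ can be taken to be Hölder.

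## References

[1] A. Ancona, Comparaison des mesures harmoniques et des fonctions de Green pour des opérateurs elliptiques sur un domaine lipschitzien, *C. R. Acad. Sci. Paris* 294 (1982).

[2] D. H. Armitage and S. J. Gardiner, *Classical Potential Theory*, Springer, 2001.

[3] L. A. Caffarelli, Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation, *Ann. of Math.* 131 (1990).

[4] L. A. Caffarelli, The regularity of mappings with a convex potential, *J. Amer. Math. Soc.* 5 (1992).

[5] G. De Philippis and Y. Shenfeld, Optimal transport maps, majorization, and log-subharmonic measures, arXiv:2411.12109.

[6] A. Figalli, *The Monge–Ampère Equation and Its Applications*, EMS, 2017.

[7] A. Figalli and Y. Jhaveri, Regularity properties of monotone measure-preserving maps, arXiv:2305.09001.

[8] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

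[9] H.-Ch. Grunau and G. Sweers, Sharp estimates for iterated Green functions, *Proc. Roy. Soc. Edinburgh Sect. A* 132 (2002).

[10] H. Hueber and M. Sieveking, Uniform bounds for quotients of Green functions on $C^{1,1}$-domains, *Ann. Inst. Fourier* 32 (1982).

[11] Y. Jhaveri and O. Savin, On the regularity of optimal transports between degenerate densities, *Arch. Ration. Mech. Anal.* 245 (2022).

[12] L. Lin, Z. Wang, J. Xin and Z. Zhang, On the regularity and generalization of one-step Wasserstein-guided generative models for PDE-induced measures, arXiv:2605.21388.

[13] A. V. Pogorelov, *The Minkowski Multidimensional Problem*, Winston, 1978.

[14] O. Savin, A localization theorem and boundary regularity for a class of degenerate Monge–Ampère equations, *J. Differential Equations* 256 (2014), arXiv:1303.2897.

[15] Z. Shen, H. Yang and S. Zhang, Deep network approximation characterized by number of neurons, *Commun. Comput. Phys.* 28 (2020).

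[16] G. Tian and X.-J. Wang, Partial regularity for elliptic equations, *Discrete Contin. Dyn. Syst.* 28 (2010).

[17] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[18] Q. Wang and W. Li, A singular Monge–Ampère equation and the center-outward median, arXiv:2612.45031.

[19] X.-J. Wang, Some counterexamples to the regularity of Monge–Ampère equations, *Proc. Amer. Math. Soc.* 123 (1995).

[20] Z. Wang, J. Xin and Z. Zhang, DeepParticle: learning invariant measure by a deep neural network minimizing Wasserstein distance on data generated from an interacting particle method, *J. Comput. Phys.* 464 (2022).
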